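\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title[]{How long it takes to surround the \\ Solution of a Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A18, 60B15, 60J05, 65F10}
\keywords{Random reflections, Kaczmarz method, mixing time, Wasserstein distance}

\begin{abstract}
Reflecting a point through randomly chosen equations of $Ax=b$ produces a random walk on a sphere around the solution $x \in \mathbb{R}^n$. Steinerberger asked how fast this walk spreads over the sphere. We determine its Wasserstein mixing time for every matrix, up to a factor $\log n$: if $\gamma$ is the spectral gap on polynomials of degree at most four and $n$ is large, then
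$$ \frac{c}{\gamma} \leq t_{\rm mix} \leq \frac{C \log n}{\gamma}$$
with universal constants. The logarithm is necessary. For square matrices of bounded norm whose rows are unit vectors avoiding three exceptional angles, we compute $\gamma$, up to constants, from the singular values and singular vectors. For a Gaussian matrix the mixing time is $\|A\|_F^2\|A^{-1}\|^2$ up to the logarithm. On the other hand, some well-conditioned matrices need $n^3$ steps.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction.}
Let $A$ be a matrix of rank $n \geq 2$ with nonzero rows $a_i \in \mathbb{R}^n$ and singular values $\sigma_1 \geq \dots \geq \sigma_n$, and assume that $Ax=b$ is solvable. Each hyperplane $\ip{a_i}{x}=b_i$ contains the solution, so reflections through these hyperplanes keep a point on a sphere centered there. After translating and rescaling, this is the unit sphere $\mathbb{S}^{n-1}$. Steinerberger \cite{stein} proposed the random walk
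$$ x_{k+1} = R_i x_k \qquad \mbox{with probability} \quad p_i = \frac{\|a_i\|^2}{\|A\|_F^2},$$
where $u_i = a_i/\|a_i\|$ and $R_i = \Id - 2u_iu_i^T$. He proved for square matrices that the average of $x_1, \dots, x_m$ is close to the center once $m \gg \|A\|_F^2/\sigma_n^2$. This matches the Random Kaczmarz method \cite{strohmer}.

The average says little about where the points are: two antipodal points already average to the center. In \cite[\S 3]{stein} he asks for the limiting distribution of the points and for the speed of convergence. He expects both to be governed by the singular values and singular vectors, with slow mixing corresponding to small singular values. The limit is the uniform measure whenever the $R_i$ generate a dense subgroup of $O(n)$, which is the generic case (see \S 1.4). This paper is about the speed.

\subsection{The Mixing Time.}
Let $\mu$ be the uniform probability measure on $\mathbb{S}^{n-1}$ and let $\mu_k$ be the law of $x_k$. Since $\mu_k$ has finite support, we compare the two in the Wasserstein distance
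$$ W(\nu, \mu) = \sup \left\{ \int f \, d\nu - \int f \, d\mu : |f(x) - f(y)| \leq \|x-y\| \right\}.$$
The mixing time $t_{\rm mix}$ is the first $k$ such that $W(\mu_k,\mu) \leq 1/100$ for every $x_1$. The operator $Pf = \sum_i p_i \, f \circ R_i$ is self-adjoint on $L^2(\mu)$ and does not raise the degree of a polynomial. We define $\gamma$ by
$$ 1 - \gamma = \mbox{the largest eigenvalue of $P$ on polynomials of degree $\leq 4$ and mean $0$}.$$
This is an eigenvalue problem of size $\mathcal{O}(n^4)$. Linear functions show that $\gamma \leq 2\sigma_n^2/\|A\|_F^2 \leq 2/n$. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\begin{thm} For every $A$ and all $k, m \geq 1$,
\begin{equation} \label{main1}
\frac{(1-\gamma)^{k-1}}{7} \leq \max_{x_1} W(\mu_k, \mu) \leq \frac{C \log n}{\gamma k} + \frac{C}{\sqrt{n}}
\end{equation}
and, if $\gamma > 0$,
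\begin{equation} \label{main2}
\frac{1 - (1-\gamma)^m}{7 \gamma m} \leq \max_{x_1} W\left(\frac1m \sum_{k=1}^m \mu_k, \mu \right) \leq \frac{C \log^2 (n + \gamma m)}{\gamma m} + C e^{-n^{1/4}}.
\end{equation}
The right-hand side of \eqref{main2} also bounds $\E \, | \frac1m \sum_{k=1}^m f(x_k) - \int f d\mu |^2$ for every $1$-Lipschitz function $f$ and every $x_1$. In particular, for $n \geq C$,
$$ \frac{c}{\gamma} \leq t_{\rm mix} \leq \frac{C \log n}{\gamma}.$$
\end{thm}

\textbf{Remarks.}
\begin{itemize}
\item Nothing is assumed about the number of rows, their lengths, their angles or the condition number. The Theorem covers every random walk on the sphere that is driven by finitely many reflections.
\item The main point is the factor $\log n$. A cap of fixed small radius has exponentially small measure. Even a spectral gap of size $\gamma$ on all of $L^2(\mu)$ would therefore give, by the usual argument, only $t_{\rm mix} \lesssim n/\gamma$. The logarithm cannot be removed, see \S 4.
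\item Degree three is not enough. The rows $e_1 - e_2, \dots, e_{n-1} - e_n, e_n$ generate the signed permutations. There is a gap in degree $\leq 3$, but the walk started at $e_1$ visits only $2n$ points.
\item Some error term is needed, at least in small dimensions: the simple roots of $E_8$ have $\gamma > 0$ and generate a finite group.
\end{itemize}

\subsection{Singular Values and Singular Vectors.}
We now compute $\gamma$. Let $A = U \Sigma V^T$ be square and invertible with $\|a_i\|=1$ for all $i$, and put
$$ B = U \Sigma U^T = (AA^T)^{1/2}.$$
The rows of $B$ are unit vectors as well, so $(B_{ij}^2)_{i,j=1}^n$ is the transition matrix of a symmetric Markov chain on the set of equations. Let $h$ be its spectral gap, meaning 1 minus its second largest eigenvalue.

\begin{thm} Let $A \in \mathbb{R}^{n \times n}$ be invertible with rows of length $1$. Suppose that for all $i \neq j$ the number $|\ip{a_i}{a_j}|$ has distance at least $\delta \geq 0$ from $\{1/2, 1/\sqrt{2}, 1\}$. Then
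$$ \frac{c \, \delta^2}{\|A\|^2} \cdot \frac{\min\{\sigma_n^2, h\}}{n} \leq \gamma \leq 8 \cdot \frac{\min\{\sigma_n^2, h\}}{n}.$$
\end{thm}

The signed permutations show that a condition on the angles is necessary. When $\delta^{-1}$ and $\|A\|$ are bounded, the mixing time is
$$ \max\left\{ \|A\|_F^2 \|A^{-1}\|^2, ~\frac{n}{h} \right\} \qquad \mbox{up to a factor } \mathcal{O}(\log n).$$
Such a walk can thus be slow for exactly two reasons: a small singular value, or a bottleneck among the equations. For a typical matrix only the first one matters, as predicted in \cite{stein}.

\begin{corollary} Let $A \in \mathbb{R}^{n \times n}$ have independent $\mathcal{N}(0,1)$ entries. With probability at least $1 - Ce^{-cn}$, and whether or not the rows are normalized,
$$ c \cdot \|A\|_F^2 \|A^{-1}\|^2 \leq t_{\rm mix} \leq C \cdot \|A\|_F^2 \|A^{-1}\|^2 \log n.$$
\end{corollary}

\textbf{An Example.} In general, slow mixing does not force a small singular value. Let $A$ be the circulant matrix whose first row is the unit vector in direction $(10, 1, 0, \dots, 0, 1)$. Its condition number is at most $3/2$, so the average of the points approaches the solution after $\mathcal{O}(n)$ steps. However, $B=A$ and $(B_{ij}^2)$ is a lazy walk on a cycle, so $h \sim n^{-2}$. By Theorems 1 and 2, the mixing time lies between $cn^3$ and $Cn^3 \log n$.

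\subsection{Related results}
Eaton \& Perlman \cite{eaton} proved that an infinite irreducible reflection group is dense in $O(n)$. Together with the classification of finite reflection groups, this shows that for $n \geq 9$ the $R_i$ generate a dense subgroup exactly when $\gamma>0$. That low moments can detect density is also familiar from Larsen's alternative \cite{katz}. Burchard, Chambers \& Dranovski \cite{burchard} discuss equidistribution for such reflections and study the associated folding maps. In a fixed dimension, a rate of convergence follows from Varj\'u's theorem \cite{varju}. It compares the spectral gap in high degree to the gap in bounded degree, with a degree bound and constants that depend on the group.

Bounds with the right dependence on the dimension are known for particular, highly symmetric walks. These include uniformly random reflections \cite{porod} and Kac's walk and its variants \cite{chen, oliv1, pillai, psv}. The gap of Kac's walk is attained by a quartic polynomial \cite{carlen, maslen}. We know of no such bound for a general set of reflections, or for the rows of a Gaussian matrix. The closest analogue of Theorem 1 concerns transpositions, which are the reflections with $a_i = e_j - e_\ell$. Oliveira \cite{oliv2} bounded the mixing time of the exclusion process on any weighted graph by $\log n$ times that of one particle, and Caputo, Liggett \& Richthammer \cite{caputo} proved the corresponding identity of spectral gaps. The question of deterministic orderings, also raised in \cite{stein}, was studied by Shao \cite{shao}.

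We borrow several ideas. The first half of Lemma 1 is a Birman--Schwinger argument. Lemma 2 is a statement about hyperplane tessellations in the spirit of \cite{plan}. The basic move of our coupling is the folding map of \cite{burchard}. The use of a maximal inequality to study mixing times goes back to \cite{basu}.

\section{Proof of Theorem 1}
We couple the walk to a uniformly distributed copy. If a hyperplane separates the two points, then reflecting only one of them brings them closer together (see Fig.~1). Lemmas 1 and 2 show that, after a waiting time of order $\gamma^{-1}\log n$, points at distance $r$ are separated by a proportion $\gtrsim r$ of the hyperplanes. Lemma 3 shows that about $rn$ of these can be used before we have to wait again. This is where the factor $n$ is gained.

\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[scale=1.1]
\draw[thick] (20:2) arc (20:160:2);
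\draw[thick] (0,0) -- (0,2.5);
\filldraw (0,0) circle (0.04cm);
\filldraw (45:2) circle (0.05cm);
\filldraw (108:2) circle (0.05cm);
\filldraw (72:2) circle (0.05cm);
\node at (45:2.3) {$x$};
\node at (108:2.3) {$y$};
\node at (72:2.35) {$R_i y$};
\draw[dashed] (108:2) -- (72:2);
\end{tikzpicture}
\end{center}
\caption{A separating hyperplane can be used to reduce the distance.}
\end{figure}

For the upper bounds we may assume that $\gamma>0$ and that $n$ is larger than a universal constant. We mostly work in continuous time: $g_t \in O(n)$ starts at $\Id$ and is multiplied from the left by $R_i$ at rate $p_i$. Note that $g_t^{-1}$ has the same law as $g_t$. We write $u$ and $R$ for $u_i$ and $R_i$ with a random index of law $(p_i)$, and set
$$ S = \E (\Id - R) = 2 \, \E \, uu^T = \frac{2A^TA}{\|A\|_F^2}, \qquad s = \frac{2\sigma_n^2}{\|A\|_F^2} \geq \gamma.$$
Thus $s$ is the smallest eigenvalue of $S$. The group $O(n)$ acts on the tensors $(\mathbb{R}^n)^{\otimes d}$, which carry the Euclidean norm. On this space we put $L = \E(\Id - R^{\otimes d}) \geq 0$, so that $\E \, g_t^{\otimes d} = e^{-tL}$. A tensor is \emph{traceless} if its trace over any two slots vanishes. Traceless symmetric tensors correspond to spherical harmonics, so $\gamma$ is the smallest eigenvalue of $L$ on traceless symmetric tensors of order $1 \leq d \leq 4$.

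Let $N_u$ be the sum of the $d$ commuting projections obtained by applying $uu^T$ in one slot. Then $R^{\otimes d} = (-1)^{N_u}$. Since $1 - (-1)^N = 2N - 4\lfloor N/2 \rfloor$ for integers $N \geq 0$,
\begin{equation} \label{split}
L = L_0 - 4 \, \E J_u, \qquad \mbox{where} \quad 0 \leq J_u = \left\lfloor \frac{N_u}{2} \right\rfloor \leq \binom{N_u}{2}
\end{equation}
and $L_0 = 2\,\E N_u$ is the sum of $d$ copies of $S$, one in each slot. Let $T_{jk}[v]$ be the contraction of $T$ with the vector $v$ in both of the slots $j$ and $k$. By \eqref{split},
\begin{equation} \label{q}
\ip{J_u T}{T} \leq q_T(u), \qquad \mbox{where} \quad q_T(v) = \sum_{j<k} \|T_{jk}[v]\|^2.
\end{equation}
Whatever the order of $T$, the polynomial $q_T$ has degree four.

\begin{lem} If $d \leq n^{1/4}$, then $L \geq \gamma/10$ on the orthogonal complement of the $O(n)$-invariant tensors in $(\mathbb{R}^n)^{\otimes d}$.
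\end{lem}
\begin{proof}
The orthogonal complement of the traceless tensors is spanned by equivariant images of $(\mathbb{R}^n)^{\otimes (d-2)}$. By induction it suffices to treat traceless tensors. For $d=1$ we have $L=S$. For $d=2$ we have $L \geq \gamma$ on traceless symmetric tensors and $L = L_0 \geq 2s$ on antisymmetric ones. So let $d \geq 3$, which forces $n \geq 81$, and let $T$ be traceless with $\|T\|=1$ and $LT = \lambda T$. We may assume $\lambda < s$. We will bound
$$ q_* = \max_{\|v\|=1} q_T(v)$$
from both sides. By \eqref{split} we have $(L_0 - \lambda)T = 4\,\E J_u T$. Pairing this with $(L_0 - \lambda)^{-1}T$ gives
$$ 1 = 4 \int_0^{\infty} e^{\lambda t} \, \E \ip{J_u T}{T^{(t)}} dt, \qquad \mbox{where} \quad T^{(t)} = (e^{-tS})^{\otimes d} \, T.$$
In each contraction of $T^{(t)}$ we move two factors $e^{-tS}$ onto $u$ and bound the other $d-2$ by their norm. This shows
$$ q_{T^{(t)}}(u) \leq e^{-2(d-2)st} q_T(e^{-tS}u) \leq e^{-2\lambda t} q_* \|e^{-tS}u\|^4.$$
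Cauchy--Schwarz for the form $J_u \geq 0$ and \eqref{q} now yield
\begin{equation} \label{bs}
1 \leq 4 q_* \int_0^{\infty} \E \|e^{-tS}u\|^2 dt = 2q_* \int_0^{\infty} \tr\left(S e^{-2tS}\right) dt = n q_*.
\end{equation}

For the upper bound, note that $T \mapsto q_T(v)$ is a nonnegative quadratic form and that $\E \, g_t^{\otimes d} T = e^{-\lambda t}T$. By Jensen's inequality,
$$ e^{-2\lambda t} q_T(v) \leq \E \, q_T(g_t^{-1} v).$$
Each $\|T_{jk}[v]\|^2$ equals $\ip{v \otimes v}{\varrho (v \otimes v)}$ for a positive semidefinite $\varrho$ of trace 1, which has Frobenius norm at most 1. After symmetrizing, $q_T(v) = \ip{\Xi}{v^{\otimes 4}}$ for a symmetric tensor with $\|\Xi\| \leq \binom{d}{2}$. On symmetric tensors of order four that are orthogonal to the invariant one we have $L \geq \gamma$. Hence, for $\|v\|=1$,
$$ \E \, q_T(g_t^{-1}v) = \ip{e^{-tL}\Xi}{v^{\otimes 4}} \leq \int q_T \, d\mu + \binom{d}{2} e^{-\gamma t}.$$
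A matrix $X$ of trace zero satisfies
$$\int \ip{v}{Xv}^2 d\mu(v) = \frac{\|X\|_F^2 + \tr X^2}{n(n+2)} \leq \frac{2\|X\|_F^2}{n^2}.$$
As $T$ is traceless, it follows that $\int q_T \, d\mu \leq 2\binom{d}{2} n^{-2}$. We choose $t$ with $e^{-\gamma t} = n^{-2}$ and combine these estimates with \eqref{bs}:
$$ \frac{1}{n} \leq q_* \leq n^{4\lambda/\gamma} \cdot 3 \binom{d}{2} \frac{1}{n^2} \leq \frac32 \, n^{4\lambda/\gamma - 3/2}.$$
Therefore $n^{4\lambda/\gamma} \geq \frac23 \sqrt{n} \geq n^{2/5}$, which means $\lambda \geq \gamma/10$.
\end{proof}

From now on we fix $e^{-n^{1/4}} \leq \varepsilon \leq 1$, put $\Lambda = n/\varepsilon$, and let $\ell$ be the smallest even integer with $n^{\ell} \geq \Lambda^{60}$. Then $n^{\ell} \leq \Lambda^{62}$ and, since $n$ is large, $\ell + 3 \leq n^{1/4}$. For $\beta>0$ the set
$$ M_{\beta}(x,y) = \left\{ v \in \mathbb{S}^{n-1}: \ip{v}{x} \geq \beta ~\mbox{ and }~ -2\beta \leq \ip{v}{y} \leq -\beta \right\}$$
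consists of normals of hyperplanes that separate $x$ from $y$. It lies in a thin slab, and a few moments cannot guarantee that a measure charges every thin slab. They do guarantee it for most $y$.

\begin{lem} Let $\nu$ be a probability measure on $\mathbb{S}^{n-1}$ such that
\begin{equation} \label{moments}
\left| \int \ip{v}{w}^j d(\nu - \mu)(v) \right| \leq n^{-\ell} \qquad \mbox{for all } w \in \mathbb{S}^{n-1} \mbox{ and } j \leq \ell+3.
\end{equation}
There is a set $\Omega$ with $\mu(\Omega) \geq 1 - \varepsilon^2$ and the following property. If $y \in \Omega$, $x \in \mathbb{S}^{n-1}$, $r = \|x-y\| \geq \varepsilon$, and $\beta$ is the largest power of $2$ not exceeding $r/(10\sqrt{n})$, then
$$ \nu(M_{\beta}(x,y)) \geq c r.$$
\end{lem}
\begin{proof}
Fix a power of two $\beta \in [\Lambda^{-1}, n^{-1/2}]$; all $\beta$ in the statement are of this kind. Let $I = [-2\beta, -\beta]$. For $0 \leq j \leq 4$ we consider the tensor
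$$ \Delta_j(y) = \int 1_I(\ip{v}{y}) \, v^{\otimes j} \, d(\nu - \mu)(v).$$
For unit vectors with $\ip{v}{w} = t$, put $\kappa(t) = \mu\{y: \ip{v}{y} \in I, \ip{w}{y} \in I\}$. Then
\begin{equation} \label{second}
\int \|\Delta_j\|^2 d\mu = \iint \ip{v}{w}^j \kappa(\ip{v}{w}) \, d(\nu - \mu)(v) \, d(\nu - \mu)(w).
\end{equation}
For $|t| \leq 1/2$, the density of a two-dimensional projection of $\mu$ gives
$$ \kappa(t) = \frac{n-2}{2\pi \sqrt{1-t^2}} \int_I \int_I \left(1 - \frac{\alpha_1^2 + \alpha_2^2 - 2t\alpha_1\alpha_2}{1-t^2}\right)^{\frac{n-4}{2}} d\alpha_1 d\alpha_2.$$
Since $\beta^2 \leq 1/n$, this expression is holomorphic and bounded by $C$ on the complex disk $|t| \leq 1/2$. Its $k$-th Taylor coefficient is thus at most $C2^k$ in absolute value. The Taylor polynomial $\kappa_0$ of degree $\ell - 1$ satisfies
$$ |\kappa(t) - \kappa_0(t)| \leq C(4t)^{\ell} \qquad \mbox{for all } -1 \leq t \leq 1.$$
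Indeed, for $|t| \leq 1/4$ we sum the tail of the series. For $|t| \geq 1/4$ we use $0 \leq \kappa \leq 1$ and $|\kappa_0(t)| \leq C\sum_{k < \ell} 2^{-k}|4t|^k$. We insert this into \eqref{second} and use \eqref{moments} together with $\int \ip{v}{w}^{\ell} d\mu(v) \leq (\ell/n)^{\ell/2}$. The result is
$$ \int \|\Delta_j\|^2 d\mu \leq C 4^{\ell} \left( n^{-\ell} + (\ell/n)^{\ell/2}\right) \leq C n^{-\ell/4} \leq C \Lambda^{-15}.$$
Let $\Omega$ be the set where $\|\Delta_j\| \leq \Lambda^{-5}$ for all $j$ and all $\beta$. There are at most $C \log \Lambda$ such pairs, so Markov's inequality gives $\mu(\Omega^c) \leq C\Lambda^{-5}\log \Lambda \leq \varepsilon^2$.

Now let $y \in \Omega$ and write $x = y \cos \theta + w \sin \theta$ with $0 \leq \theta \leq \pi$ and a unit vector $w \perp y$. The quartic polynomial
$$ \varphi(z) = (z - 1/2)(z+1)^2(4-z)$$
satisfies $\varphi \leq C \cdot 1_{[1/2, \infty)}$ and has mean 1 under the standard Gaussian. If $v$ has law $\mu$ and we condition on a value $\ip{v}{y} \in I$, then the first four moments of $\sqrt{n}\ip{v}{w}$ are Gaussian up to $\mathcal{O}(1/n)$. Moreover, $\mu\{v: \ip{v}{y} \in I\} \geq c\beta\sqrt{n}$. Since $y \in \Omega$,
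$$ \int 1_I(\ip{v}{y}) \, \varphi\left(\sqrt{n}\ip{v}{w}\right) d\nu(v) \geq c \beta \sqrt{n} - Cn^2\Lambda^{-5} \geq c r.$$
The set of $v$ with $\ip{v}{y} \in I$ and $\ip{v}{w} \geq 1/(2\sqrt{n})$ therefore has $\nu$-measure at least $cr$. It remains to check that $\ip{v}{x} \geq \beta$ on this set. If $\theta \leq \pi/2$, then $\sin \theta \geq r/\sqrt{2}$ and $\ip{v}{x} \geq -2\beta + r/\sqrt{8n} \geq \beta$. If $\theta > \pi/2$, then $\ip{v}{x} \geq \beta(|\cos \theta| + \sin \theta) \geq \beta$, because $\beta \leq 1/(5\sqrt{n})$.
\end{proof}

We turn to the coupling. The difficulty is that each use of a separating hyperplane moves one of the points and may spoil other separating hyperplanes, especially when many rows are nearly parallel. We control this with the matrix $K = sS^{-1}$, which satisfies $0 \leq K \leq \Id$, and the weights
$$ \omega_i = p_i \ip{u_i}{Ku_i} \leq p_i, \qquad \sum_i \omega_i = \frac{\tr(KS)}{2} = \frac{sn}{2}.$$
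(These are proportional to the leverage scores of $A$.) Expanding $R = \Id - 2uu^T$ gives
\begin{equation} \label{lyap}
\E \, RKR - K = -2s \cdot \Id + 4\sum_i \omega_i u_i u_i^T.
\end{equation}
Let $t_0 = 10 \ell \gamma^{-1} \log n$ and $t_1 = t_0 + 1/s$, so that $t_1 \leq C\gamma^{-1}\log \Lambda$. Let $\nu$ be the law of $g_{\tau}^{-1}u_i$, where $\tau$ is uniform in $[t_0, t_1]$, the index $i$ has probability $2\omega_i/(sn)$, and $\tau$, $i$ and the walk are independent. We have
$$\E \ip{g_t^{-1}u_i}{w}^j = \ip{u_i^{\otimes j}}{e^{-tL}w^{\otimes j}},$$
and the invariant part of $w^{\otimes j}$ contributes $\int \ip{v}{w}^j d\mu(v)$. By Lemma 1, this measure $\nu$ satisfies \eqref{moments}.

\begin{lem} Let $x,y \in \mathbb{S}^{n-1}$ and $\beta>0$. The continuous-time walks $X_t$ and $Y_t$ started at $x$ and $y$ can be coupled so that $\|X_t - Y_t\|$ never increases and
$$ \E \|X_{t_1} - Y_{t_1}\|^2 \leq \|x-y\|^2 - \frac{2}{25} \, n \beta^2 \cdot \nu(M_{\beta}(x,y)).$$
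\end{lem}
\begin{proof}
We construct a process $(g_t, Y_t)$ and put
$$ X_t = g_t x, \qquad Z_t = g_t y, \qquad \xi_t = Y_t - Z_t.$$
Thus $Z_t$ is where $Y_t$ would be had it copied every move of $X_t$. An index $i$ is \emph{active} at time $t$ if $t \geq t_0$ and
$$ \ip{u_i}{X_t} \geq \beta, \qquad -2\beta \leq \ip{u_i}{Z_t} \leq -\beta, \qquad |\ip{u_i}{\xi_t}| \leq \beta/2.$$
In that case $\ip{u_i}{Y_t} \leq -\beta/2$. While $i$ is not active, we apply $R_i$ to $g_t$ and $Y_t$ simultaneously at rate $p_i$. While $i$ is active, we apply $R_i$ to $g_t$ alone at rate $p_i$, and to $Y_t$ alone at rate $p_i$. Each of $g_t$ and $Y_t$ always receives $R_i$ at rate $p_i$, so both have the correct law.

Let $\mathcal{G}$ denote the generator. Simultaneous moves preserve $\|X-Y\|$, and either of the separate moves changes $\|X-Y\|^2$ by $4\ip{u_i}{X}\ip{u_i}{Y} < 0$. The expected gain is therefore
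\begin{equation} \label{gain}
\begin{split}
\Gamma &:= \|x-y\|^2 - \E\|X_{t_1} - Y_{t_1}\|^2 \\
&= 8 \, \E \int_{t_0}^{t_1} \sum_{i \text{ active}} p_i \ip{u_i}{X_t} |\ip{u_i}{Y_t}| \, dt \geq 4\beta^2 \, \E \int_{t_0}^{t_1} \sum_{i \text{ active}} \omega_i \, dt.
\end{split}
\end{equation}
Next we show that $\xi$ can only be large if $\Gamma$ is. The two separate moves add $2\ip{u_i}{Z}u_i$ and $-2\ip{u_i}{Y}u_i$ to $\xi$, while adding both vectors would produce $R_i \xi$. Hence, for any symmetric matrix $H$,
\begin{equation} \label{gen}
\mathcal{G} \ip{\xi}{H\xi} = \ip{\xi}{(\E \, RHR - H)\xi} + 8\sum_{i \text{ active}} p_i \ip{u_i}{Y}\ip{u_i}{Z}\ip{u_i}{Hu_i}.
\end{equation}
For $H = \Id$ the first term vanishes. Active indices satisfy $|\ip{u_i}{Z}| \leq 2\ip{u_i}{X}$, and $\xi_{t_0}=0$. Comparing with \eqref{gain}, we get
$$ \E \|\xi_t\|^2 \leq 2\Gamma \qquad \mbox{for } t_0 \leq t \leq t_1.$$
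For $H=K$ the sum in \eqref{gen} is nonnegative, because $\ip{u_i}{Y}$ and $\ip{u_i}{Z}$ are both negative. Using \eqref{lyap} and $t_1 - t_0 = 1/s$,
\begin{equation} \label{spoil}
4 \, \E \int_{t_0}^{t_1} \sum_i \omega_i \ip{u_i}{\xi_t}^2 dt \leq \E \ip{\xi_{t_1}}{K\xi_{t_1}} + 2s \int_{t_0}^{t_1} \E\|\xi_t\|^2 dt \leq 6\Gamma.
\end{equation}
The first two conditions for being active say that $g_t^{-1}u_i \in M_{\beta}(x,y)$. Thus
$$ 1_{\{i \text{ active}\}} \geq 1_{M_{\beta}(x,y)}(g_t^{-1}u_i) - \frac{4}{\beta^2}\ip{u_i}{\xi_t}^2 \qquad \mbox{for } t \geq t_0.$$
We insert this into \eqref{gain} and use the definition of $\nu$ and \eqref{spoil}. This gives
$$ \Gamma \geq 4\beta^2 \cdot \frac{n}{2} \cdot \nu(M_{\beta}(x,y)) - 24\Gamma,$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem 1]
We begin in continuous time. Let $\mathcal{W}(t)$ be the maximum over $x$ of the Wasserstein distance between the law of $g_t x$ and $\mu$. It is nonincreasing. We claim that
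\begin{equation} \label{cont}
\mathcal{W}(t) \leq \frac{C\log(n + \gamma t)}{\gamma t} + Ce^{-n^{1/4}}.
\end{equation}
Start $X$ anywhere and $Y$ from $\mu$, and proceed in rounds of length $t_1$. Let $r_j$ be the distance after $j$ rounds. If at that moment $r_j \geq \varepsilon$ and $Y \in \Omega$, we use the coupling of Lemma 3 with the $\beta$ of Lemma 2. The conditional expectation of $r_{j+1}^2$ is then at most $r_j^2 - cr_j^3$, so that of $r_{j+1}$ is at most $r_j - cr_j^2/2$. Otherwise we apply the same reflections to both points. Since $Y$ has law $\mu$ at the start of every round and $r_j \leq 2$,
$$ \E \, r_{j+1} \leq \E \, r_j - c\left( (\E \, r_j)^2 - 5\varepsilon^2\right).$$
As long as $\E \, r_j \geq 4\varepsilon$, each round increases $1/\E \, r_j$ by at least a constant. Hence
$$ \mathcal{W}(t) \leq 4\varepsilon \qquad \mbox{for} \quad t \geq \frac{C \log(n/\varepsilon)}{\varepsilon \gamma}.$$
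Taking for $\varepsilon$ the right-hand side of \eqref{cont} with a large constant proves \eqref{cont}; if that exceeds 1, we use $\mathcal{W} \leq 2$ instead.

Now let $f$ be $1$-Lipschitz with mean 0. Then $\|f\|_{\infty} \leq 2$, and the Poincar\'e inequality gives $\|f\|_{L^2(\mu)}^2 \leq 1/(n-1)$. Each $P^j f$ is $1$-Lipschitz, hence so is $f^* = \sup_{j \geq 0} |P^j f|$. Stein's maximal theorem \cite{emstein} states that every self-adjoint Markov operator satisfies $\|\sup_j |P^{2j}f|\|_{L^2} \leq C\|f\|_{L^2}$. Applied to $f$ and $Pf$, it gives $\int f^* d\mu \leq C/\sqrt{n}$. We have $|P^k f| \leq P^j f^*$ for all $j \leq k$, and a Poisson variable of mean $k/2$ is at most $k$ with probability at least $1/2$. Therefore
$$ \frac12 |P^k f(x_1)| \leq \E f^*(g_{k/2} \, x_1) \leq \mathcal{W}(k/2) + \frac{C}{\sqrt{n}}.$$
Together with \eqref{cont}, this is the upper bound in \eqref{main1}.

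For \eqref{main2}, put $F = \int_0^m e^{t(P - \Id)}f \, dt$, so that $f = (\Id - P)F + e^{m(P - \Id)}f$. For every $k \leq m$, telescoping gives
$$ \Big\| \sum_{j=0}^{k-1} P^j f \Big\|_{\infty} \leq 2\int_0^m \mathcal{W}(t) \, dt + m\mathcal{W}(m) \leq \frac{C\log^2(n + \gamma m)}{\gamma} + Cme^{-n^{1/4}},$$
where we used $\mathcal{W} \leq 2$ for $t \leq 1/\gamma$. The case $k=m$ is the upper bound in \eqref{main2}. The bound on the mean square follows from
$$ \E \Big( \sum_{k=1}^m f(x_k) \Big)^2 \leq 2\sum_{k=1}^m \E \Big[ f(x_k) \sum_{j=0}^{m-k} P^j f(x_k) \Big].$$

Finally, let $f$ be a polynomial of degree at most 4 and mean 0 with $Pf = (1-\gamma)f$. We normalize $f$ and choose $x_1$ so that $f(x_1) = \|f\|_{\infty} = 1$. By Bernstein's inequality, the derivative of $f$ along any great circle is at most 4, so $f$ is $2\pi$-Lipschitz. Since $\int f d\mu_k = (1-\gamma)^{k-1}$, both lower bounds follow.
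\end{proof}

\section{Proof of Theorem 2}
We have $A = B \cdot UV^T$. After an orthogonal change of coordinates, we may thus assume that $A=B$ is symmetric and positive definite. For a unit vector $u$, let $R_u$ be the reflection with normal $u$, acting on tensors of any order, and let $Q_u = (\Id - R_u)/2$. This is an orthogonal projection. We put
$$ \mathcal{E}(T) = \sum_{i=1}^n \|Q_{a_i}T\|^2 = \frac{n}{2}\ip{LT}{T}, \qquad \eta = \min\{\sigma_n^2, h\}.$$
For a diagonal matrix $D$ with entries $d_i$ of mean $\bar{d}$, the definition of $h$ says that
\begin{equation} \label{h}
\|DA - AD\|_F^2 = \sum_{i,j} B_{ij}^2 (d_i - d_j)^2 \geq 2h\|D - \bar{d} \cdot \Id\|_F^2,
\end{equation}
with equality for some $D \neq 0$ of trace zero. For vectors, $\mathcal{E}(v) = \|Av\|^2$, whose minimum on the sphere is $\sigma_n^2$. Quadratic polynomials can also be handled directly.

\begin{lem} The minimum of $\mathcal{E}(X)/\|X\|_F^2$ over symmetric matrices $X \neq 0$ of trace zero lies between $c\eta$ and $4h$.
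\end{lem}
\begin{proof}
We have $\|Q_{a_i}X\|^2 = 2\min_{d_i}\|Xa_i - d_i a_i\|^2$, and the $a_i$ are the columns of $A$. Thus
$$ \mathcal{E}(X) = 2\min_{D \text{ diagonal}} \|XA - AD\|_F^2.$$
Taking $X=D$ extremal in \eqref{h} gives the upper bound. For the lower bound, let $E = XA - AD$ with the optimal $D$. Then
$$ E + E^T = (X-D)A + A(X-D).$$
In an eigenbasis of $A$ this reads $(X-D)_{kl} = (E_{kl} + E_{lk})/(\sigma_k + \sigma_l)$. Consequently $\|X - D\|_F \leq \|E\|_F/\sigma_n$ and $\|(X-D)A\|_F \leq 2\|E\|_F$. The second inequality shows that $DA - AD = E - (X-D)A$ has norm at most $3\|E\|_F$. As $\tr X = 0$, \eqref{h} gives
$$ \|X\|_F \leq \|X - \bar{d} \cdot \Id\|_F \leq \left( \frac{1}{\sigma_n} + \frac{3}{\sqrt{2h}} \right)\|E\|_F. \qedhere$$
\end{proof}

It remains to reduce the orders 3 and 4 to the orders 1 and 2. For a symmetric tensor $T$ of order $d$, we write $T[u], T[u,v], \dots$ for its contractions with vectors. We define a symmetric tensor of order $d-2$ by
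$$ \Phi_u T = \begin{cases} T[u,u] & \mbox{if } d=3, \\ T[u,u] - \frac23 \, T[u,u,u,u] \, u \otimes u \quad & \mbox{if } d=4. \end{cases}$$

\begin{lem} Let $u,v$ be unit vectors such that $\rho = |\ip{u}{v}|$ has distance at least $\delta>0$ from $\{1/2, 1/\sqrt2, 1\}$. For symmetric $T$ of order $3$ or $4$ we have $\|Q_v \Phi_u T\| \leq C\Theta/\delta$, where
$$ \Theta = \|(Q_vT)[u]\| + \|(Q_uT)[v]\| + \rho \|Q_uT\| + \rho\|Q_vT\|.$$
\end{lem}
\begin{proof}
Suppose first that $T$ is invariant under the rotations of the plane spanned by $u$ and $v$. Write $x = x' + x''$ with $x'$ in the plane and $x''$ orthogonal to it. The polynomial $\ip{T}{x^{\otimes d}}$ has the form
$$\alpha\|x'\|^4 + \|x'\|^2 f_1(x'') + f_2(x''),$$
with $\alpha = 0$ if $d=3$. The tensor $T[u,u]$ corresponds to the second derivative in direction $u$ divided by $d(d-1)$. It follows that $\Phi_u T$ corresponds to $f_1/3$ if $d=3$, and to $\alpha\|x'\|^2/3 + f_1/6$ if $d=4$. Hence $Q_uT$, $Q_vT$ and $Q_v\Phi_uT$ all vanish. Subtracting the invariant part, we may assume that $T$ only contains the frequencies $1 \leq |k| \leq 4$ with respect to these rotations.

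We claim that then $\rho\|T\| \leq C\Theta/\delta$. Let $\cos \theta = \rho$, so that $R_uR_v$ is a rotation by $\pm 2\theta$. If $\rho \geq 1/10$, the assumption gives $|\sin k\theta| \geq c\delta$ for $1 \leq k \leq 4$, and so
$$ c\delta\|T\| \leq \|R_uR_vT - T\| \leq 2\|Q_uT\| + 2\|Q_vT\|.$$
If $\rho < 1/10$, then $|\sin 2k\theta| = |\sin(2k \arcsin \rho)| \geq \rho$ for $1 \leq k \leq 4$, and so
$$ 2\rho\|T\| \leq \|(R_uR_v)^2T - T\| = \|R_uR_vT - R_vR_uT\| = 4\|Q_uQ_vT - Q_vQ_uT\|.$$
Since $Q_u \leq N_u$, every symmetric $T'$ of order at most 4 satisfies $\|Q_uT'\| \leq 2\|T'[u]\|$. The last expression is therefore at most $8\Theta$. This proves the claim in both cases.

Finally, $R_v\Phi_uT = \Phi_{R_vu}R_vT$ implies
$$ Q_v\Phi_uT = \Phi_uQ_vT + \frac12\left(\Phi_u - \Phi_{R_vu}\right)R_vT.$$
The first term has norm at most $2\|(Q_vT)[u]\|$. The second has norm at most $C\|u - R_vu\| \cdot \|T\| = 2C\rho\|T\|$, and the claim finishes the proof.
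\end{proof}

\begin{proof}[Proof of Theorem 2]
Linear functions and Lemma 4 give $\gamma \leq 8\eta/n$. For the lower bound we may assume $\delta>0$. We have to show that
$$\|T\|^2 \leq \frac{C\|A\|^2}{\delta^2\eta} \, \mathcal{E}(T)$$
for traceless symmetric $T$ of order $d \in \{3,4\}$, the orders 1 and 2 being settled. We apply Lemma 5 to all pairs $a_i, a_j$ with $i \neq j$. For $i=j$ we use $Q_{a_i}\Phi_{a_i}T = \Phi_{a_i}Q_{a_i}T$ instead. Since $\|A\| \geq 1$ and
$$ \sum_i \|T'[a_i]\|^2 \leq \|A\|^2\|T'\|^2, \qquad \sum_i \ip{a_i}{a_j}^2 \leq \|A\|^2,$$
summing the squares gives
$$ \sum_{i=1}^n \mathcal{E}(\Phi_{a_i}T) \leq \frac{C\|A\|^2}{\delta^2} \, \mathcal{E}(T).$$
If $d=4$, the matrix $T[a_i,a_i]$ has trace zero and $|T[a_i,a_i,a_i,a_i]| \leq \|T[a_i,a_i]\|$. The traceless part of $\Phi_{a_i}T$ thus has norm at least $\|T[a_i,a_i]\|/3$. It has the same value of $\mathcal{E}$, and we apply Lemma 4 to it. If $d=3$, we use $\mathcal{E}(v) \geq \sigma_n^2\|v\|^2$. In both cases
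\begin{equation} \label{diag}
\sum_{i=1}^n \|T[a_i,a_i]\|^2 \leq \frac{C\|A\|^2}{\delta^2\eta} \, \mathcal{E}(T).
\end{equation}

To recover $T$ from these contractions, let $T' = L_0^{-1}T$, which is again symmetric. By \eqref{split},
$$ \|T\|^2 = \ip{LT}{T'} + \frac4n\sum_{i=1}^n \ip{J_{a_i}T}{T'}.$$
We have $\ip{LT'}{T'} \leq \ip{L_0T'}{T'} \leq \|T\|^2/s$ with $s = 2\sigma_n^2/n$. The first term is therefore at most $\mathcal{E}(T)^{1/2}\|T\|/\sigma_n$. By \eqref{q}, the $i$-th summand is at most $6\|T[a_i,a_i]\| \cdot \|T'[a_i,a_i]\|$. Moreover,
$$ \sum_i \|T'[a_i,a_i]\|^2 \leq \sum_{i,j}\|T'[a_i,a_j]\|^2 = \left\|(A \otimes A \otimes \Id)L_0^{-1}T\right\|^2 \leq \frac{n^2}{16}\|T\|^2,$$
because every eigenvalue of $(A \otimes A \otimes \Id)L_0^{-1}$ is at most $\frac{n}{2}\sigma_k\sigma_l/(\sigma_k^2 + \sigma_l^2) \leq n/4$ for some $k,l$. Altogether,
$$ \|T\| \leq \frac{\mathcal{E}(T)^{1/2}}{\sigma_n} + 6\Big(\sum_{i=1}^n \|T[a_i,a_i]\|^2\Big)^{1/2},$$
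and \eqref{diag} completes the proof.
\end{proof}

\begin{proof}[Proof of the Corollary]
With probability at least $1 - Ce^{-cn}$, all rows have length between $\sqrt{n}/2$ and $2\sqrt{n}$ and the operator norm is at most $3\sqrt{n}$ (see \cite{versh}). Normalizing the rows then changes each $p_i$, and hence $\gamma$ and $s$, by a bounded factor. So we may assume that the rows are independent and uniform on the sphere and that $\|A\| \leq 6$.

Write $i \sim j$ if $i \neq j$ and $\ip{a_i}{a_j}^2 \geq 1/(100n)$. Given $a_i$, these events are independent and have probability at least $0.9$. With probability at least $1 - Ce^{-cn}$, every $i$ thus has at least $3n/4$ neighbors, and also $|\ip{a_i}{a_j}| \leq 1/4$ for all $i \neq j$. Any two indices $i,k$ then have at least $n/2$ common neighbors $j$. Averaging $(d_i - d_k)^2 \leq 2(d_i - d_j)^2 + 2(d_j - d_k)^2$ over them gives
$$ 2n\|D - \bar{d} \cdot \Id\|_F^2 = \sum_{i,k}(d_i - d_k)^2 \leq 8\sum_{i \sim j}(d_i - d_j)^2 \leq 800n\|DB^2 - B^2D\|_F^2.$$
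As $\|DB^2 - B^2D\|_F \leq 12\|DB - BD\|_F$, we get $h \geq c \geq c\sigma_n^2$. Theorem 2 with $\delta = 1/4$ yields $cs \leq \gamma \leq s$, and Theorem 1 applies.
\end{proof}

\section{Concluding Remarks}
We first show that the logarithm in the bound for $t_{\rm mix}$ is necessary. Consider the rows
$$ \cos(\pi l/5) \, e_i + \sin(\pi l/5) \, e_j, \qquad 1 \leq i<j \leq n, \quad 0 \leq l \leq 4.$$
On polynomials of degree at most four, averaging over the five reflections in a coordinate plane is the same as averaging over all rotations of that plane. Hence $\gamma$ is the gap of Kac's walk, which is $(n+2)/(2n(n-1))$ by \cite{carlen, maslen}. Now start at $x_1 = e_1$. The expected number of nonzero coordinates grows by at most a factor $1 + 2/n$ per step, so it is at most $\sqrt{n}$ during the first $\frac14 n\log n$ steps. Up to that time, the $1$-Lipschitz function $\|x\|_{\ell^1}/\sqrt{n}$ has expectation at most $n^{-1/4}$, while its mean under $\mu$ tends to $\sqrt{2/\pi}$. Thus $t_{\rm mix} \geq c\gamma^{-1}\log n$.

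Several things are left open. We do not know whether the logarithm is needed for Gaussian matrices, or whether the factor $\|A\|^2$ is needed in Theorem 2. For $\gamma m \leq e^{n^{1/4}}$, the two sides of \eqref{main2} agree up to logarithms. For the law of a single point, \eqref{main1} identifies the time scale but not the decay beyond it. Our coupling slows down there, since nearby points are rarely separated by a hyperplane.
\begin{quote}
\textbf{Question.} For large $n$, do $\gamma^{-1}\log^C(n/\varepsilon)$ random reflections always suffice to reach $W(\mu_k, \mu) \leq \varepsilon$?
\end{quote}

\end{document}
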